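# A Short Proof of Selection Consistency for Two-Stage Variable Selection in Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking variables with a penalized Gaussian mixture, and then assigning their roles by BIC, is a fast way to select variables for clustering. Ho et al. (2025) adapted this procedure to data missing not at random. Their main theorem states that it is selection consistent, and their argument passes through restricted strong convexity, a cone condition and estimation rates for all mixture parameters. This paper proves the theorem without these tools. Jensen's inequality controls the score, the stationarity equation determines exactly which variables are active, and a union bound finishes the proof. The argument uses fewer hypotheses and gives a finite-sample bound that does not depend on the stopping parameter.

## 1 Introduction

**Model-based Clustering.** In a Gaussian mixture model (GMM), often only a few variables carry the cluster structure. The SRUW model of Maugis et al. [6] distinguishes these variables from redundant and independent ones. Celeux et al. [1] avoid a combinatorial search over roles by ranking the variables with the penalized likelihood of Zhou et al. [13] and scanning the ranked list with BIC. Ho et al. [2] combine this scheme with the class-dependent missingness mechanism (MNARz) of Sportisse et al. [10].

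**Related Works on Selection Consistency.** The main theorem of [2] is its Theorem 3, stated formally as Theorem 4. It says that the two stages recover the true model with probability tending to one, and we know of no other proof. The proof in [2] follows the theory of penalized M-estimators [7, 11] and has five lemmas: score formulas, a gradient bound, estimation rates, a cone condition and ranking consistency. Pham et al. [9] recently obtained rates for the density and mixing measure of $\ell_1$-penalized Gaussian mixtures, which is a different target.

The ingredients of our proof have clear precedents. Pan and Shen [8] showed that an $\ell_1$ penalty soft-thresholds the cluster means. Lounici [5] splits the Lasso optimality equation into a diagonal term and a remainder. The particular splitting used below and the union bound over BIC decisions are taken from [2]. Writing the score as a conditional expectation is Fisher's identity; see Louis [4].

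**Main Contribution.** We replace the five lemmas by two short ones, and we invoke no result of [2]. The restricted eigenvalue, Hessian concentration, third-derivative and compactness assumptions disappear from the ranking stage, as does the requirement that the precision matrices be sparse relative to the sample size. We keep the hypotheses of [2] on signal strength, on BIC decisions and on a linearization remainder. A separate example shows that the remainder hypothesis does not follow from the estimation rates that we discard.

**Paper Organization.** Section 2 recalls the procedure, Section 3 derives the key identity, and Section 4 presents the result. Section 5 discusses limitations. The assumptions and complete proofs are in the supplementary material.

**Notation.** There are $N$ observations, $D$ variables and $K$ components. Stars denote true parameters, and $\phi(\cdot;\mu,\Sigma)$ is the Gaussian density. Statement numbers in [2] refer to its NeurIPS version.

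## 2 Background

**The SRUW Model.** The relevant variables $S$ follow a $K$-component GMM. The redundant variables $U$ follow a linear regression on $R\subseteq S$. The variables $W$ are Gaussian and independent of the class and of the other variables. The three covariance forms are $m,r,l$, and $V=(S,R,U,W)$. The full vector then follows a GMM with parameter $\alpha=(\pi_k,\mu_k,\Psi_k)_{k\le K}$, where $\Psi_k=\Sigma_k^{-1}$.

The true model is $(K_0,m_0,r_0,l_0,V_0)$. Put $s_0=|S_0|$ and $M=D-s_0$. For $j\notin S_0$, let $R_0(j)$ be the set of true regressors of $j$. This set is empty exactly when $j\in W_0$, and $R_0=\bigcup_jR_0(j)$.

**Stage A: Ranking.** Let
$$L_N(\alpha)=-\frac1N\sum_{n=1}^N\log\sum_{k=1}^K\pi_k\,\phi(y_n;\mu_k,\Psi_k^{-1}).$$
For each $\lambda$ in a finite grid $\mathcal G\subset[0,\infty)$, let $\hat\alpha(\lambda)$ be a local minimizer of
$$L_N(\alpha)+\lambda\sum_k\|\mu_k\|_1+\mathrm{pen}_\lambda(\Psi_1,\dots,\Psi_K).$$
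The precision penalty is arbitrary. Variable $j$ is *active* at $\lambda$ if $\hat\mu_{kj}(\lambda)\ne0$ for some $k$. Let $\mathcal O(j)$ count the grid points at which $j$ is active. Variables are sorted by decreasing $\mathcal O$, with ties broken arbitrarily.

**Stage B: Role Assignment.** Starting from $A=\emptyset$, scan the ranked list and add $j$ to $A$ when $\mathrm{BIC}_{\rm diff}(j\mid A)>0$. This statistic compares clustering on $A\cup\{j\}$ with clustering on $A$ and regressing $j$. In [2] it is computed from the incomplete data under MNARz. The scan ends after $c$ consecutive rejections, or at the end of the list, and returns $\hat S$.

For each $j\notin\hat S$, BIC then selects regressors $\hat R[j\mid\hat S]$. Variable $j$ goes to $\hat W$ if this set is empty and to $\hat U$ otherwise, and $\hat R$ is the union of these sets. (Remark 2 treats early stopping in this second scan.) If several tuples $(K,m,r,l)$ are tried, a final BIC comparison chooses among the resulting candidates.

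## 3 Our Proposal: Reading the Ranking from the Stationarity Equation

Take $K=K_0$. As in [2], set
$$g_{kj}=\partial_{\mu_{kj}}L_N(\alpha^*),\qquad H_{kj}=\pi_k^*(\Psi_k^*)_{jj}>0,$$
and define the remainder $e_{kj}(\lambda)$ by
$$\partial_{\mu_{kj}}L_N(\hat\alpha(\lambda))=g_{kj}+H_{kj}\big(\hat\mu_{kj}(\lambda)-\mu^*_{kj}\big)+e_{kj}(\lambda).\tag{1}$$

**An Exact Activity Criterion.** At a local minimizer, the left side of (1) equals $-\lambda\xi_{kj}$, where $|\xi_{kj}|\le1$ and $\xi_{kj}=\operatorname{sign}\hat\mu_{kj}$ if $\hat\mu_{kj}\neq0$. Hence
$$H_{kj}\hat\mu_{kj}+\lambda\xi_{kj}=H_{kj}\mu_{kj}^*-g_{kj}-e_{kj}(\lambda).$$
The left side has modulus at most $\lambda$ when $\hat\mu_{kj}=0$, and modulus $H_{kj}|\hat\mu_{kj}|+\lambda>\lambda$ otherwise. Therefore
$$j\text{ is active at }\lambda\quad\Longleftrightarrow\quad\max_k\big|H_{kj}\mu^*_{kj}-g_{kj}-e_{kj}(\lambda)\big|>\lambda.\tag{2}$$

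This equivalence holds at every stationary point, so it needs neither convexity nor uniqueness. Up to the errors $g$ and $e$, Stage A sorts the variables by their *strength*
$$b_j=\max_kH_{kj}|\mu_{kj}^*|.$$

## 4 Theoretical Properties

**Theorem 1 (Informal: Selection consistency).** *Under the hypotheses of [2, Theorem 4], and for every stopping parameter $c\ge1$, the two-stage procedure returns $(K_0,m_0,r_0,l_0,V_0)$ with probability tending to one. In particular, $\mathbb P(\hat S=S_0)\to1$.*

The formal version is Theorem 2 in Appendix B, a finite-sample bound under weaker hypotheses.

**Proof sketch.** 1) Each $g_{kj}$ is an average of conditional expectations of sub-Gaussian variables, so it is small. 2) By (2), a relevant variable is active up to and including some grid point, while an irrelevant one is inactive from that point on. Thus $S_0$ heads the list. 3) Stage B can then fail only if one of a short list of BIC decisions is wrong.

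**Implications of the theorem.** The error bound does not involve $c$, so consistency places no restriction on it. The ranking lemma of [2] treats the case where all variables outside $S_0$ have zero means. Theorem 2 also allows redundant variables with nonzero means, provided their strengths are separated from those of $S_0$.

## 5 Conclusion, Limitations and Perspectives

Selection consistency of the two-stage procedure follows from one identity, one tail bound and one union bound. Like the theorem of [2], the result is conditional on a remainder bound and on the accuracy of the BIC decisions. As there, Stage A is analyzed on an exact GMM sample, so missingness enters only through the BIC hypotheses. We do not address the identifiability and exhaustive-search theorems of [2]. Accounting for imputation in Stage A is a natural next step.

---

# Supplementary Materials

Appendix A states the assumptions and checks them against those of [2]. Appendix B, together with (2), is the entire proof. Appendix C examines the remainder hypothesis and is not used in the proof.

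## A Assumptions for the Main Result

All quantities may depend on $N$. Fix a noise level $\tau>0$ and put
$$p_0=\mathbb P\big(\max_{k,j}|g_{kj}|>\tau\big).$$

**Assumption 1 (Data).** The $y_n$ are i.i.d. from the GMM with parameter $\alpha^*$, and $(\Psi_k^*)_{jj}\le\theta_{\max}$ for all $k,j$.

**Assumption 2 (Remainder).** There is a deterministic function $E$ such that, with probability at least $1-p_{\rm rem}$, we have $|e_{kj}(\lambda)|\le E(\lambda)$ for all $k,j$ and all $\lambda\in\mathcal G$.

**Definition 1 (Separation).** Write $i\succ j$ if there is $\lambda^\circ\in\mathcal G$ such that, for all $\lambda\in\mathcal G$,
$$b_i>\lambda+\tau+E(\lambda)\ \text{ if }\lambda\le\lambda^\circ,\qquad b_j\le\lambda-\tau-E(\lambda)\ \text{ if }\lambda\ge\lambda^\circ.\tag{3}$$

**Assumption 3 (Signal and Grid).** We have $i\succ j$ for all $i\in S_0$ and $j\notin S_0$.

**Assumption 4 (BIC Decisions).** In the run with $(K_0,m_0,r_0,l_0)$, let $A_i$ be the set of members of $S_0$ ranked before $i$.

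- (a) For $i\in S_0$: $\ \mathbb P(\mathrm{BIC}_{\rm diff}(i\mid A_i)\le0)\le p_S$.
- (b) For $j\notin S_0$: $\ \mathbb P(\mathrm{BIC}_{\rm diff}(j\mid S_0)>0)\le p_N$.
- (c) For $j\notin S_0$: $\ \mathbb P(\hat R[j\mid S_0]\ne R_0(j))\le p_{\rm reg}$.
- (d) The probability that the true model is a candidate but loses the final comparison is at most $p_F$.

**The hypotheses of [2] imply these assumptions.** Take $\tau$ to be their noise level $\lambda_{\rm noise}$.

1. Assumption 1 is part of their Assumptions 8 and 9.

2. Assumption 2 is assumed in their Definition 4 and is applied to the whole grid in their Lemma 5. They also require $E\le C_{\rm rem}\tau$.

3. Their Assumption 15 and Lemma 5 identify the relevant variables with those having a nonzero mean, so $b_j=0$ outside $S_0$. The second inequality in (3) therefore holds for $\lambda>\Lambda_N^*=(1+C_{\rm rem}+\epsilon_N)\tau$. Their Assumption 16 gives $b_i\ge\lambda+(1+\epsilon_S)(\tau+E(\lambda))$, with $\epsilon_S>0$, up to a level $\lambda_i^\dagger>\Lambda_N^*$. This yields the first inequality. Their grid covers a neighborhood of $\Lambda_N^*$ and extends to $\min_i\lambda_i^\dagger$ (Assumption 17). Any of its points in $(\Lambda_N^*,\min_i\lambda_i^\dagger]$ serves as $\lambda^\circ$.

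4. Conditions (a)–(c) are those of their Theorem 4, where $s_0p_S$, $Mp_N$ and $Mp_{\rm reg}$ tend to zero. Their (a) concerns any intermediate set, and they apply it to the set actually reached, as we do. If it is read as concerning deterministic sets only, a union bound gives our (a) with $2^{s_0-1}p_S$ in place of $p_S$. This still vanishes for the fixed true model of their Assumption 4.

5. Their Theorem 4 lists the consistency of the final choice among its hypotheses, which is (d) with $p_F\to0$. If $(K_0,m_0,r_0,l_0)$ is known, as in their Theorem 2, then $p_F=0$.

## B Proof of the Main Result

**Lemma 1 (Score Bound).** *Under Assumption 1, $p_0\le2KD\exp\{-N\tau^2/(2\theta_{\max})\}$.*

*Proof.* Let $z$ be the class of an observation $y$, and put
$$X=\mathbf 1\{z=k\}\,\big(\Psi_k^*(y-\mu_k^*)\big)_j.$$
At $\alpha^*$, the derivative of the log-density with respect to $\mu_{kj}$ is
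$$\mathbb P(z=k\mid y)\,\big(\Psi_k^*(y-\mu_k^*)\big)_j=\mathbb E[X\mid y].$$
Given $z$, the variable $X$ is either zero or $\mathcal N(0,(\Psi_k^*)_{jj})$. By Jensen's inequality, for every real $t$,
$$\mathbb E\,e^{t\,\mathbb E[X\mid y]}\le\mathbb E\,e^{tX}\le e^{t^2\theta_{\max}/2}.$$
Now $-g_{kj}$ is the average of $N$ independent copies of $\mathbb E[X\mid y]$. Chernoff's bound with $t=\pm\tau/\theta_{\max}$ gives $\mathbb P(|g_{kj}|>\tau)\le2e^{-N\tau^2/(2\theta_{\max})}$. Sum over the $KD$ pairs $(k,j)$. ∎

**Lemma 2 (Ranking).** *Under Assumption 2, with probability at least $1-p_0-p_{\rm rem}$, we have $\mathcal O(i)>\mathcal O(j)$ for every pair $i\succ j$.*

*Proof.* With that probability, all $|g_{kj}|\le\tau$ and all $|e_{kj}(\lambda)|\le E(\lambda)$. For each variable, the maximum in (2) is then within $\tau+E(\lambda)$ of its strength. If $i\succ j$, then (2) and (3) show that $i$ is active at every grid point $\lambda\le\lambda^\circ$, and that $j$ is inactive at every grid point $\lambda\ge\lambda^\circ$. Hence
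$$\mathcal O(i)\ge\#\{\lambda\in\mathcal G:\lambda\le\lambda^\circ\}>\#\{\lambda\in\mathcal G:\lambda<\lambda^\circ\}\ge\mathcal O(j).\qquad∎$$

**Theorem 2 (Selection Consistency).** *Under Assumptions 1–4, for every $N$ and every $c\ge1$, the procedure fails to return $(K_0,m_0,r_0,l_0,V_0)$ with probability at most*
$$p_0+p_{\rm rem}+s_0\,p_S+M(p_N+p_{\rm reg})+p_F,\tag{4}$$
*where $p_0$ is bounded by Lemma 1. In the run with the true tuple, the probability that the scan reaches $S_0$ and then accepts another variable is at most $Mp_N$.*

*Proof.* Outside an event of probability at most (4), the conclusion of Lemma 2 holds and none of the errors in Assumption 4 occurs. Consider the run with the true tuple.

By Assumption 3, the first $s_0$ ranked variables form $S_0$. By induction along the list, each $i\in S_0$ is tested against $A_i$ and is accepted, by (a). The scan thus reaches $A=S_0$ without any rejection.

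By (b), every variable tested afterwards is rejected. So $\hat S=S_0$, wherever the scan stops. By (c), $\hat R[j\mid\hat S]=R_0(j)$ for all $j\notin S_0$, which gives $(\hat R,\hat U,\hat W)=(R_0,U_0,W_0)$. The true model is therefore a candidate, and it is chosen by (d).

For the last claim, a first acceptance after reaching $S_0$ requires one of the $M$ events in (b). ∎

**Proof of Theorem 1.** By Appendix A, Theorem 2 applies, and every term of (4) other than $p_0$ tends to zero by hypothesis.

In [2], $\tau=C_g\sqrt{\log d_\alpha/N}$, where $d_\alpha\ge KD$ is the number of parameters. The constant $C_g$ is chosen so that the score exceeds $\tau$ with probability at most $2d_\alpha^{-C_2}$. Lemma 1 shows that $C_g^2=2(C_2+1)\theta_{\max}$ achieves this for the mean coordinates, the only ones we need. Any other valid constant serves equally well, since (4) is stated in terms of $p_0$. The ranking error bound of [2] is at least $2d_\alpha^{-C_2}$, so (4) vanishes whenever their bound does.

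Finally, $Mp_N\le M\{1-(1-p_N)^c\}$ for all $c\ge1$. Their false-positive guarantee and their rule for choosing $c$ therefore follow from the last claim of Theorem 2. ∎

**Remark 1 (Fixed dimension).** For fixed $D$ and $C_g$, the quantity $d_\alpha^{-C_2}$ in [2] does not vanish, but Theorem 2 still gives consistency. In their setting, $E=O(N^{-1/2})$ and $b_j=0$ outside $S_0$. A grid spread across the range, as in their Lemma 5, has a point $\lambda^\circ$ in a fixed compact subinterval of $(0,\min_{i\in S_0}b_i)$. Then (3) holds with $\tau=N^{-1/4}$ for large $N$, and $p_0\to0$ by Lemma 1.

**Remark 2 (Early stopping for $\hat W$).** Like the proof in [2], we treat every variable outside $\hat S$ as tested. In [1], the second scan starts at the bottom of the list and stops after $c$ consecutive variables are declared dependent. Unvisited variables go to $\hat U$.

This does not affect the first scan. The bound (4) also remains valid if $|U_0|<c$, or if $u\succ w$ for all $u\in U_0$ and $w\in W_0$, because all of $W_0$ is then visited. That variant needs some such condition. If $b_j=0$ outside $S_0$ and the grid starts at $\lambda^\circ$, all these variables tie at $\mathcal O=0$, and $c$ redundant ones may come last.

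## C Additional Results on the Remainder Hypothesis

In [2], the estimation rate enters the ranking argument only as motivation for Assumption 2; see their Definition 4 and the remark after their Assumption 17. Here we determine what parameter consistency does imply about the remainder, using a standard Lasso expansion [3, 12].

**Setting.** Fix a model whose Fisher information $I$ is positive definite. Let the whole penalty be $\lambda\sum_aw_a|\alpha_a|$, with fixed weights $w_a\ge0$ that equal $1$ on the means and are positive on the off-diagonal precision entries. Suppose that
$$\max\mathcal G\to0,\qquad\sqrt N\min\mathcal G\to\infty,\qquad\max_{\lambda\in\mathcal G}\|\hat\alpha(\lambda)-\alpha^*\|\xrightarrow{P}0.$$
The last condition holds for minimizers over a small closed ball around $\alpha^*$, by identifiability and the uniform law of large numbers.

Stationarity reads $\nabla L_N(\hat\alpha)=-\lambda\xi$, with $|\xi_a|\le w_a$ and $\xi_a\hat\alpha_a=w_a|\hat\alpha_a|$. Near $\alpha^*$, the second derivatives of the log-density are bounded by a polynomial in $y$. The Hessian of $L_N$ is therefore $I+o_P(1)$ on the segment from $\alpha^*$ to $\hat\alpha$. Since $\nabla L_N(\alpha^*)=O_P(N^{-1/2})$, Taylor's formula and (1) give, uniformly on the grid,
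$$\frac{\hat\alpha-\alpha^*}{\lambda}=-I^{-1}\xi+o_P(1),\qquad\frac{e_{kj}(\lambda)}{\lambda}=H_{kj}(I^{-1}\xi)_{kj}-\xi_{kj}+o_P(1).\tag{5}$$
Here the index $kj$ denotes the coordinate $\mu_{kj}$. Put
$$\gamma=\max_{k,j}\sum_aw_a\big|H_{kj}(I^{-1})_{kj,a}-\mathbf 1\{a=kj\}\big|.$$

**Proposition 1.** *In this setting, the following hold.*

1. *For every $\gamma'>\gamma$, Assumption 2 holds with $E(\lambda)=\gamma'\lambda$ and $p_{\rm rem}\to0$. There are models with $\gamma$ arbitrarily small.*
2. *Suppose that the variables in $W_0$ have mean zero and that $b_i>0$ on $S_0$. Then $S_0$ is ranked before $W_0$ with probability tending to one. If also $U_0=\emptyset$, consistency therefore holds without Assumptions 2 and 3.*
3. *There is a model with $b_i>0$ on $S_0$ and $b_j=0$ elsewhere in which, with probability tending to one, some remainder exceeds $3\lambda$ at every grid point.*

*Proof.* We first record a limit. Take $K=2$, equal weights, a fixed common covariance $\Sigma$, and means $\pm hv$ with $v\neq0$. The complete-data information $I_c$ is positive definite and does not depend on $h$. It is block diagonal, with block $\Sigma^{-1}/2$ for each mean.

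Let $q_k(y)$ be the posterior class probabilities, and let $T_k(y)$ be the complete-data score when $z=k$. Fisher's identity gives
$$I_c-I=\mathbb E\big[q_1q_2(T_1-T_2)(T_1-T_2)^\top\big].$$
The fourth moments of $T_1-T_2$ grow polynomially in $h$, while
$$\mathbb E[(q_1q_2)^2]\le\int\sqrt{\phi(y;hv,\Sigma)\,\phi(y;-hv,\Sigma)}\,dy=e^{-h^2v^\top\Sigma^{-1}v/2}.$$
By the Cauchy–Schwarz inequality, $I\to I_c$ as $h\to\infty$.

*Part 1.* The bound follows from (5). If $\Sigma$ is diagonal, the limit above gives $\gamma\to0$ as $h\to\infty$.

*Part 2.* Let $J$ index the means of the variables in $W_0$ and the precision entries linking $W_0$ to its complement. Then $\alpha_J^*=0$. Changing the sign of $y^{W_0}$ preserves the true law, negates the scores in $J$, and fixes all other scores. Hence $I_{J,J^c}=0$, and (5) gives
$$0\le\xi_J^\top\hat\alpha_J/\lambda=-\xi_J^\top(I_{JJ})^{-1}\xi_J+o_P(1).$$
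Thus $\xi_J\to0$ in probability, uniformly on the grid. For $a\in J$, $\hat\alpha_a\ne0$ would force $|\xi_a|=w_a>0$. So, with probability tending to one, the variables in $W_0$ are never active. By consistency, those in $S_0$ are always active. When $U_0=\emptyset$, this replaces Lemma 2 in the proof of Theorem 2.

*Part 3.* Given the class, let $(y_1,y_2)$ be Gaussian with identity covariance and mean $\pm h(1,3)$, with the plus sign in class 1. Let
$$y_3=0.3y_1-0.1y_2+0.1\varepsilon,$$
where $\varepsilon$ is an independent standard normal variable. Then $S_0=\{1,2\}$, $U_0=\{3\}$ and $b_3=0$. The third row of $\Sigma$ is $(0.3,-0.1,0.11)$, and $H_{13}=50$.

By consistency, $\xi_{11}=\xi_{12}=1$ with probability tending to one. In that case
$$(I_c^{-1}\xi)_{13}=2(0.3-0.1+0.11\,\xi_{13})\ge0.18.$$
Fix $h$ so large that $(I^{-1}\xi)_{13}\ge0.1$ for all such $\xi$. Then (5) gives $e_{13}(\lambda)/\lambda\ge5-1+o_P(1)$. ∎

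In Part 3, the model is regular and the estimation error has the usual order $O_P(\lambda)$. Yet the inequality $E(\lambda)<\lambda$, which [2] needs above its noise threshold, is impossible. The remainder bound is thus a separate hypothesis, akin to the irrepresentable condition [12], and estimation rates cannot replace it.
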